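\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\vr}{\varrho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Lower bounds for the stabilization of an NLS--KdV system]{Radiating solitons and lower bounds for the stabilization of a focusing NLS--KdV system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35Q55, 35Q53, 35C08, 93B07, 93D15}
\keywords{Schr\"odinger--KdV system, localized damping, observability constant, soliton dynamics}

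\begin{abstract}
Capistrano-Filho and Pampu proved that two localized dampings stabilize a linearly coupled cubic Schr\"odinger--KdV system on the circle, with constants that depend on a bound $R$ for the $L^2$ norm of the data. We show that this dependence cannot be removed if the cubic term is focusing, the dampings are smooth and the Schr\"odinger damping vanishes on an interval. For large $R$ there are then solutions of size $R$ that keep almost all of their energy up to time $cR^{5/3}$, and the observability constant on a fixed time interval is at least $cR^{14/3}$. Both exponents come from the coupling. A narrow Schr\"odinger soliton of nonresonant frequency, prepared together with the long wave that it generates, loses energy through this wave and is uniformly accelerated by the recoil. We find the rate of loss and the parabolic trajectory to leading order, with explicit constants, as long as the soliton keeps a fixed distance from the Schr\"odinger damping.
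\end{abstract}
\maketitle

\section{Introduction}

\subsection{Setting of the problem}
We consider on $\T=\R/2\pi\Z$ the damped system
\begin{equation}\label{sys}
\begin{cases}
i\partial_tu+\partial_x^2u+ia(x)^2u=i\partial_xv+\beta|u|^2u,\\
\partial_tv+\partial_x^3v+\mu\partial_xv+\frac12\partial_x(v^2)=\Re(\partial_xu)-G^2v,\\
u(0)=u_0,\quad v(0)=v_0.
\end{cases}
\end{equation}
The short wave $u$ is complex valued, the long wave $v$ is real valued with mean zero, and $\beta,\mu\in\R$. The self-adjoint operator $G$ is given by $Gh=g\,(h-\int_\T gh)$, where $\int_\T g=1$. With $\|\cdot\|$ the norm of $L^2(\T)$, the energy $E=\|u\|^2+\|v\|^2$ satisfies
\begin{equation}\label{energy}
E'(t)=-2\|au\|^2-2\|Gv\|^2.
\end{equation}

Suppose that $a^2$ and $g$ are bounded below by a positive constant on an interval $\omega$. Capistrano-Filho and Pampu \cite[Theorem 1.1 and Section 4]{CP} proved that all solutions with $E(0)\le R^2$ satisfy
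\begin{equation}\label{decay}
E(t)^{1/2}\le C_R\,e^{-\gamma_Rt}E(0)^{1/2},\qquad t\ge0,
\end{equation}
as a consequence of the observability inequality
\begin{equation}\label{obs}
E(0)\le C_{T,R}\int_0^T\big(\|au\|^2+\|Gv\|^2\big)\,dt.
\end{equation}
They then combined \eqref{decay} with a local result to obtain global exact controllability. A linear Schr\"odinger--KdV system on an interval had been treated earlier in \cite{ACMS}. The proof of \eqref{obs} is by contradiction and gives no information on the constants, which leaves the following questions.

\medskip
\noindent\textbf{Uniformity problems:} \textit{Can the constants in \eqref{decay} and \eqref{obs} be chosen independently of $R$? If not, how fast must they grow, and what part does the coupling play?}
\medskip

To our knowledge, no lower bound that grows with $R$ was known for \eqref{sys}. We obtain such bounds in the focusing case by describing a family of long-lived solutions.

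\subsection{Known results for single equations}
\subsubsection{KdV equation}
The mean-preserving feedback $G$ goes back to Russell and Zhang \cite{RZ1,RZ2}, who proved linear and local stabilization results. Laurent, Rosier and Zhang \cite{LRZ} extended them to large data, with a prefactor that depends on the size of the data.

\subsubsection{NLS equation}
Stabilization on bounded sets of data was proved by Dehman, G\'erard and Lebeau \cite{DGL} on compact surfaces, and by Laurent \cite{La} in $L^2(\T)$ for both signs of the nonlinearity. Laurent states the independence of the constants from $R$ as an open problem. For the defocusing equation on tori, Le Balc'h and Martin \cite{LM} later obtained uniform decay in the energy space, under a geometric condition on the damping.

The motion of a soliton under a given external force is well understood; see, for example, \cite{FGJS}. The recoil of a soliton that emits resonant radiation is familiar in fibre optics, where it has been studied by formal and numerical methods \cite{AK,Og}. In our setting the radiation belongs to the second equation, travels around the circle, and acts on the soliton again before it is absorbed.

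\subsection{Main results}
We make the following assumption throughout.
\begin{itemize}
\item[(H)] $\beta<0$. The functions $a,g\in C^\infty(\T)$ are real valued, $\int_\T g=1$, and $a^2,g\ge\eta>0$ on an open interval $\omega$. The function $a$ vanishes on some nonempty open interval.
\end{itemize}
The KdV damping is allowed to act on the whole circle. If both $a^2$ and $g$ are positive everywhere, uniform decay follows at once from \eqref{energy}.

\begin{theorem}\label{thm1}
Assume \textup{(H)}. There are $c,C,R_1>0$ such that, for every $R\ge R_1$, system \eqref{sys} has a smooth solution with $R^2/2\le E(0)\le R^2$ and
\[
E(0)-E(t)\le CR^{-8/3}\,t\qquad\text{for }0\le t\le cR^{5/3}.
\]
Consequently, any constants for which \eqref{decay} and \eqref{obs} hold satisfy
\[
C_R\ge\tfrac12\exp\big(c\,\gamma_R\,R^{5/3}\big),\qquad
C_{T,R}\ge\frac{R^{14/3}}{CT}\quad\text{for }0<T\le cR^{5/3}.
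\]
\end{theorem}

To describe these solutions, let $\phi_\nu(x)=\nu\sech(\nu x)$ and let $Q_\nu=\sum_{j\in\Z}\phi_\nu(\cdot+2\pi j)$ be its periodization. Let $V_\nu$ be the periodic solution of
\begin{equation}\label{Vdef}
i\nu^2V+V'''+\mu V'=Q_\nu'.
\end{equation}
We call $N$ \emph{admissible} if both $n=N^{2/3}$ and $2^{1/3}n$ are at distance at least $1/10$ from $\Z$. For large admissible $N$ and $|\nu-N|\le1$, equation \eqref{Vdef} has exactly one periodic solution. Set
\[
b=\sqrt{2/|\beta|},\qquad \|h\|_N^2=\|h\|^2+N^{-2}\|h_x\|^2,\qquad
\Gamma=\frac{\pi^2\|g\|^2}{36\sin^2(\pi n)}.
\]
The number $\Gamma$ stays between two positive constants.

\begin{theorem}\label{thm2}
Assume \textup{(H)}. Fix $p_*>0$ and a compact interval $J$ in the interior of $\{a=0\}$. Let $N$ be large and admissible, let $y_0\in J$, and let $(u_0,v_0)$ be smooth data, with $v_0$ of mean zero, such that
\[
\|b^{-1}u_0(\cdot+y_0)-Q_N\|_N+\|b^{-1}v_0(\cdot+y_0)-\Re V_N\|_N\le N^{-1}.
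\]
Suppose that $p_0:=b^{-2}N^{-1/6}\Im\int_\T\bar u_0\,\partial_xu_0$ satisfies $|p_0|\le p_*$. Put
\[
Y(s)=y_0+p_0s-\tfrac12\Gamma s^2,\qquad s_*=\sup\{s\ge0:\ Y([0,s])\subset J\}.
\]
Then there are real functions $\theta,y$ such that, for $0\le t\le s_*N^{5/6}$,
\begin{gather}
\|b^{-1}u(t,\cdot+y)-e^{i\theta}Q_N\|_N+\|b^{-1}v(t,\cdot+y)-\Re(e^{i\theta}V_N)\|_N=O(N^{-7/8}),\label{close}\\
y(t)=Y(N^{-5/6}t)+o(1),\label{parabola}\\
E'(t)=-b^2\,(\Gamma+o(1))\,N^{-4/3}.\label{loss}
\end{gather}
The error terms are uniform in $t$ and in the data as $N\to\infty$.
\end{theorem}

Here $E(0)\approx2b^2N$, so $N$ is comparable to $R^2$. By \eqref{loss}, the exponent $14/3$ is exact for these solutions. By \eqref{parabola}, $R^{5/3}$ is the time scale on which they leave $J$. In particular a soliton at rest does not stay in place, although its overlap with $a$ is exponentially small. We do not claim that these exponents are optimal among all data of size $R$.

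\subsection{Heuristics and outline of the article}
The soliton $e^{iN^2t}\phi_N$ forces the KdV equation at time frequency $N^2=n^3$, and so it excites a wave of wavenumber $n$. When $n$ is not close to an integer, this wave has amplitude of order $n^{-1}$ on the whole circle. The feedback $G$ therefore removes energy at a rate of order $n^{-2}$. Each unit of energy passed from the soliton to the wave carries momentum $n$. Hence the soliton, whose mass is of order $N$, feels a force of order $n^{-1}$ and has an acceleration of order $N^{-5/3}$.

The coupling is not a small perturbation, since $\partial_xv$ is of order one, and a direct energy estimate for the remainder allows growth like $e^{CNt}$. The proof has three ingredients.
\begin{itemize}
\item \textit{Local smoothing estimates, uniform in $N$.} For the Schr\"odinger part we conjugate the linearized operator to the free one. This uses the factorization of Chang, Gustafson, Nakanishi and Tsai \cite{CGNT}, with a regularization in the spirit of Martel \cite{Ma}.
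\item \textit{A momentum law}, obtained by testing the KdV equation against a derivative of the radiated wave.
\item \textit{An energy identity and an observability property for the remainder.} They combine Weinstein's coercivity theorem \cite{We} with a compactness--uniqueness argument of the kind used in \cite{CP,DGL,La}, here in the limit $N\to\infty$.
\end{itemize}

Section \ref{S2} decomposes the solution, and Section \ref{S3} contains the auxiliary estimates. The momentum and energy laws are proved in Section \ref{S4} and the theorems in Section \ref{S5}. Section \ref{S6} lists open issues. Appendices \ref{SA} and \ref{SB} contain the Schr\"odinger smoothing estimate and the observability property.

\section{The soliton and its long wave}\label{S2}

\subsection{Definitions and notation}
Smooth data give global smooth solutions by \cite[Theorem 3.1]{CP}. After dividing both unknowns by $b$, the system becomes
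\begin{equation}\label{sys2}
u_t=iu_{xx}+2i|u|^2u+v_x-a^2u,\qquad v_t+v_{xxx}+\mu v_x+bvv_x=\Re u_x-G^2v.
\end{equation}
We work with \eqref{sys2} from now on. The number $N$ is large and admissible, and
\[
n=N^{2/3},\qquad\vr=N^{-7/8},\qquad\delta=N^{-4/5}.
\]
We shall often use
\begin{equation}\label{numer}
N^{-1}\ll\vr\ll\delta,\qquad \delta\log N\ll N\delta\vr=N^{-27/40}\ll n^{-1},\qquad N\delta\log N\ll N^2\vr^2=N^{1/4}.
\end{equation}
We write $\ip fh=\Re\int f\bar h\,dx$ and $\hat h(k)=\frac1{2\pi}\int_\T he^{-ikx}dx$, and $\partial_x^{-1}$ denotes the primitive of mean zero. Further,
\[
h^\sharp=|h|+N^{-1}|h_x|,\qquad k_N(x)=Ne^{-N|x|/8},\qquad \Lambda^2=\nu^2-\partial_x^2.
\]
The letter $I=[t_0,t_1]$ always denotes a time interval of length at most $1$, and
\[
\|h\|_*=\sup_x\|h(\cdot,x)\|_{L^2(I)}.
\]

We usually drop the index $\nu$. Recall that $\phi''+2\phi^3=\nu^2\phi$, $\int_\R\phi^2=2\nu$ and $\hat Q(k)=\frac12\sech(\pi k/2\nu)$. On compact subsets of $(-2\pi,2\pi)$, the functions $\phi$ and $x\phi$ differ from their periodizations by $O(e^{-cN})$, together with their derivatives. The product of $a$ with the soliton will also be $O(e^{-cN})$. All other quantities are polynomially bounded in $N$, so we omit exponentially small terms from all formulas.

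\subsection{Estimates for the profile}
\begin{lemma}\label{profile}
Let $|\nu-N|\le1$. For $k\in\Z$ and $j\in\{\pm1,\pm2\}$,
\begin{equation}\label{nonres}
|j\nu^2+k^3|\gtrsim n^2+k^2,\qquad
|\hat V(k)|+|\partial_\nu\hat V(k)|\lesssim\frac{|k|\,e^{-|k|/N}}{|n-k|\,(n^2+k^2)}.
\end{equation}
Both $V$ and $\partial_\nu V$ satisfy the bounds
\[
\|\partial_x^jV\|\lesssim n^{j-1}\ \ (-1\le j\le2),\qquad \|V\|_\infty\lesssim\frac{\log N}n,\qquad
\sum_k|k|^{j+1}|\hat V(k)|\lesssim N^j\log N\ \ (0\le j\le2).
\]
Moreover, in $L^2(0,2\pi)$,
\begin{equation}\label{plane}
nV=\Xi+o(1),\qquad V'=i\,\Xi+o(1),\qquad\text{where }\ \Xi(x)=\frac{\pi e^{in(x-\pi)}}{6\sin\pi n}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Vdef}, $\hat V(k)=k\hat Q(k)/(\nu^2-k^3+\mu k)$, which is real. We have $|n^3-k^3|\gtrsim|n-k|(n^2+k^2)$ with $|n-k|\ge1/10$, whereas $|\nu^2-n^3|+|\mu k|\lesssim N+|k|\ll n^2+k^2$. The same holds with $-n$ or $\pm2^{1/3}n$ in place of $n$ and the corresponding multiple of $\nu^2$. Since $|\hat Q|+|\partial_\nu\hat Q|\lesssim e^{-|k|/N}$, we get \eqref{nonres}. The norm bounds follow by summation.

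For $|k-n|\le n^{1/2}$, both $n\hat V(k)$ and $k\hat V(k)$ equal $(1+o(1))/(6(n-k))$. The remaining coefficients have $\ell^2$ norm $O(n^{-1/4})$. As $\hat\Xi(k)=1/(6(n-k))$, this proves \eqref{plane}.
\end{proof}

\subsection{Modulation}
Consider a solution as in Theorem \ref{thm2}, and define
\[
\nu(t)=\tfrac12\big(\|u\|^2+\|v\|^2\big),\qquad P(t)=\Im\int_\T\bar uu_x\,dx.
\]
As long as $u$ is within $o(N^{1/2})$ in $L^2$ of the orbit of $Q_\nu$ under phases and translations, the implicit function theorem gives $C^1$ functions $\theta,y$ such that
\begin{equation}\label{orth}
u(t,\cdot+y)=e^{i\theta}(Q_\nu+w),\qquad\ip w{i\partial_\nu\phi}=\ip w{x\phi}=0,
\end{equation}
where the two test functions are periodized. We pass to the moving frame. Thus $v$ now stands for $v(t,\cdot+y(t))$, and $a_y,g_y,G_y$ are the translated dampings. Put
\[
W=e^{i\theta}w,\qquad\Sigma=\Re(e^{i\theta}V_\nu),\qquad\Psi=\Im(e^{i\theta}V_\nu'),\qquad z=v-\Sigma,\qquad\kappa=\dot\theta-\nu^2,
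\]
and $X^2=\|w\|_N^2+\|z\|_N^2$. The hypothesis on the data gives $\nu(0)=N+O(N^{-1/2})$, $\theta(0)=O(N^{-3/2})$ and $y(0)=y_0+O(N^{-5/2})$. Hence $X(0)\lesssim N^{-1}$.

Let $J'$ be a compact interval in the interior of $\{a=0\}$ that contains $J$ in its interior. We work on a time interval on which
\begin{equation}\label{boot}
X\le A\vr,\qquad|\nu-N|\le1,\qquad|P|\le N\delta,\qquad y\in J'.
\end{equation}
The constant $A$ is fixed in Section \ref{S5}, and implicit constants may depend on it. Under \eqref{boot},
\[
\|w\|_\infty+\|z\|_\infty\lesssim N^{1/2}\vr=N^{-3/8},\qquad\|v\|\lesssim n^{-1},\qquad\|v_x\|\lesssim N\vr.
\]

Let $L_+=\Lambda^2-6Q^2$, $L_-=\Lambda^2-2Q^2$ and $Lw=L_+\Re w+iL_-\Im w$. Then
\begin{equation}\label{weq}
w_t=-iLw+\mathcal M+i\mathcal N-i\kappa w+\dot yw_x+e^{-i\theta}v_x-a_y^2w,
\end{equation}
where $\mathcal M=-i\kappa Q+\dot yQ'-\dot\nu\partial_\nu Q$ and $\mathcal N=4Q|w|^2+2Qw^2+2|w|^2w$. Equivalently,
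\begin{equation}\label{Weq}
W_t-iW_{xx}=\mathcal G:=iB+e^{i\theta}\mathcal M+\dot yW_x+v_x-a_y^2W,
\end{equation}
where $B=B_1+e^{i\theta}\mathcal N$ and $B_1=2Q^2(2W+e^{2i\theta}\overline W)$. By \eqref{Vdef},
\begin{equation}\label{zeq}
z_t+z_{xxx}+(\mu-\dot y)z_x+b\big(\Sigma z+\tfrac12z^2\big)_x=\Re W_x-G_y^2z+r,
\end{equation}
where
\begin{equation}\label{rdef}
r=\dot y\Sigma_x-b\Sigma\Sigma_x-G_y^2\Sigma-\Re\big(e^{i\theta}(i\kappa V+\dot\nu\partial_\nu V)\big).
\end{equation}

\begin{lemma}\label{mod}
Under \eqref{boot},
\begin{gather}
\dot\nu=-\frac{\Gamma+o(1)}{2n^2},\qquad\ip\Psi{G_y^2v}=\frac{\Gamma+o(1)}{2n},\qquad\ip\Psi v=\frac{\|\Xi\|^2+o(1)}{2n},\label{m1}\\
\ip wQ=O(n^{-2}),\qquad 2\ip w{iQ'}=-P+O(N\vr^2),\label{m2}\\
|\kappa|\lesssim N^{-1/3},\qquad|\nu\dot y-P|\lesssim N^{-3/8},\qquad|\dot y|\lesssim\delta.\label{m3}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{plane} and $\vr\ll n^{-1}$, both $nv$ and $\Psi$ equal $\Re(e^{i\theta}\Xi)+o(1)$ in $L^2$. The function $\Xi$ has constant modulus and oscillates rapidly. Hence $\|G_y\Re(e^{i\theta}\Xi)\|^2=\Gamma/2+o(1)$ and $\|\Re(e^{i\theta}\Xi)\|^2=\|\Xi\|^2/2+o(1)$. Since $\dot\nu=-\|a_yW\|^2-\|G_yv\|^2$, we obtain \eqref{m1}. The definition of $\nu$ gives $2\ip wQ=-\|w\|^2-\|v\|^2$, and expanding $P$ gives the rest of \eqref{m2}.

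Next we differentiate the conditions in \eqref{orth} and use \eqref{weq}, together with
\[
L_+\partial_\nu\phi=-2\nu\phi,\qquad L_-(x\phi)=-2\phi',\qquad\ip\phi{\partial_\nu\phi}=1,\qquad\ip{\phi'}{x\phi}=-\nu.
\]
The test functions and their $\nu$-derivatives are $O(1)$ in $L^\infty$ and $O(N^{-1/2})$ in $L^2$. Also $\|\mathcal N\|_{L^1}\lesssim N\vr^2$. Therefore
\[
|\kappa-2\nu\ip wQ|+|\nu\dot y+2\ip w{iQ'}|\lesssim N^{-3/8}(1+|\kappa|+|\dot y|).
\]
With \eqref{m2} and $|P|\le N\delta$, this yields \eqref{m3}.
\end{proof}

On an interval $I$ we put $\nu_0=\nu(t_0)$. By Lemma \ref{mod},
\begin{equation}\label{slow}
|\nu^2-\nu_0^2|\lesssim N^{-1/3},\qquad\theta(t)=\nu_0^2t+\theta_1(t)\quad\text{with }|\dot\theta_1|\lesssim N^{-1/3}.
\end{equation}

\section{Auxiliary estimates}\label{S3}
In this section and the next, \eqref{boot} is assumed to hold on $I$.

\subsection{The long wave remainder}
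The operator $G_y$ is bounded on $H^{-1}(\T)$, so Lemmas \ref{profile} and \ref{mod} give $\|\partial_x^{-1}r\|_N\lesssim N^{-1}$. Hence \eqref{zeq} can be written as
\begin{equation}\label{zF}
z_t+z_{xxx}=F_x,\qquad F=\Re W-\mu z-\partial_x^{-1}G_y^2z+o(\vr)\quad\text{in }\|\cdot\|_N.
\end{equation}
For $m\ne0$ put $c_m(t)=e^{-im^3t}\hat z(t,m)$, so that $|\dot c_m|=|m||\hat F(t,m)|$. Define
\[
\alpha_m^2=|c_m(t_0)|^2+|c_m(t_1)|^2+\int_I\big(|c_m|^2+|\hat F(t,m)|^2\big)dt.
\]
Then $\sum(1+m^2/N^2)\alpha_m^2\lesssim\vr^2$. If $|\sigma|+|\dot\sigma|\le1$ on $I$ and $\Phi\in\R$, the Cauchy--Schwarz inequality and one integration by parts give
\begin{equation}\label{ibp}
\Big|\int_I\sigma\,c_mc_{m'}e^{i\Phi t}dt\Big|\lesssim\min\Big(1,\frac{|m|+|m'|}{|\Phi|}\Big)\alpha_m\alpha_{m'}.
\end{equation}

\begin{lemma}\label{kdv}
The following estimates hold.
\begin{itemize}
\item[(i)] For every Fourier multiplier $p(D)$, uniformly in $x$,
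\[
\Big|\int_I|p(D)z(t,x)|^2dt-\sum_m|p(m)|^2\int_I|c_m|^2dt\Big|\lesssim\sum_{m\ne m'}\frac{|p(m)|\alpha_m\,|p(m')|\alpha_{m'}}{|m-m'|\,(|m|+|m'|)}.
\]
The kernel on the right is square summable. In particular, $\|p(D)z\|_*^2\lesssim\sum|p(m)|^2\alpha_m^2$ and $\|z^\sharp\|_*\lesssim\vr$.
\item[(ii)] For integers $|j|\le2$ and smooth $h=h(t,x)$,
\[
\Big|\int_I\!\int_\T\Lambda^2z\,\partial_x(e^{ij\theta}h)\,dx\,dt\Big|\lesssim N^2\vr\,\sup_I\big(\|h\|_N+\|h_t\|_N\big).
\]
\item[(iii)] $\big|\int_I\int_\T\Sigma_xz^2\,dx\,dt\big|\lesssim n^{-1/4}\vr^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Expand the square and apply \eqref{ibp}, using $\bar c_m=c_{-m}$ and $|m^3-m'^3|\ge\frac14|m-m'|(|m|+|m'|)^2$.

(ii) By \eqref{slow}, the mode $m$ contributes
\[
-2\pi im\int_I(\nu^2+m^2)\,c_m\,\hat h(t,-m)\,e^{ij\theta_1}e^{i(m^3+j\nu_0^2)t}dt.
\]
We have $|m^3+j\nu_0^2|\gtrsim m^2$, by \eqref{nonres} if $j\neq0$ and trivially if $j=0$. An integration by parts gains $m^{-2}$ and loses at most a factor $|m|$. We then sum in $m$ by the Cauchy--Schwarz inequality.

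(iii) The integral is the real part of a sum over $k+m_1+m_2=0$, $k\neq0$, of terms of the form \eqref{ibp}. The phase is $\Phi=\nu_0^2+m_1^3+m_2^3$. The amplitude $2\pi ik\hat V(k)e^{i\theta_1}$ and its time derivative are $O(|n-k|^{-1})$. By the Cauchy--Schwarz inequality, the integral is at most
\[
C\vr^2\Big(\sum_{k\ne0}\frac{s_k}{(n-k)^2}\Big)^{1/2},\qquad s_k=\sum_{m_1+m_2=-k}\min\Big(1,\frac{|m_1|+|m_2|}{|\Phi|}\Big)^2.
\]
Put $d=m_1-m_2$ and $\Delta_k=(4\nu_0^2-k^3)/(3k)$. Then
\[
\Phi=-\tfrac34k\,(d^2-\Delta_k),\qquad|m_1|+|m_2|=\max(|k|,|d|).
\]
The quotient in $s_k$ is therefore $O\big((1+|d|)/|d^2-\Delta_k|\big)$. This is $O(1/|d|)$ if $\Delta_k\le1$ and $|d|\ge2$, and it is $O\big(1/\big||d|-\sqrt{\Delta_k}\big|\big)$ if $\Delta_k>1$. Hence $s_k\lesssim1$ for all $k\neq0$.

Now let $|k-n|\le n^{1/2}$. Then $\sqrt{\Delta_k}=n+O(n^{1/2})$, and the quotient is $O\big(n^{-1}/\big||d|-\sqrt{\Delta_k}\big|\big)$. At most four values of $d$ satisfy $\big||d|-\sqrt{\Delta_k}\big|<1$. For these, one of $m_1,m_2$ is $O(n^{1/2})$, so \eqref{nonres} gives $|\Phi|\gtrsim n^2$ and the quotient is $O(n^{-1})$. Thus $s_k\lesssim n^{-2}$ in this range, and the sum over all $k$ is $O(n^{-1/2})$.
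\end{proof}

\subsection{The short wave remainder}
The potential in \eqref{weq} has size $N^2$. Nevertheless, $w$ does not concentrate on the soliton.

\begin{proposition}\label{kato}
We have $\|w^\sharp\|_*\lesssim\delta$.
\end{proposition}

The proof is given in Appendix \ref{SA}. Since $Q^2\lesssim Nk_N$ on $[-\pi,\pi]$ and $\|Q'\|_{L^1}\lesssim N$, the proposition and Lemma \ref{mod} imply
\begin{equation}\label{L1}
\|B\|_{L^1(I\times\T)}+\|\mathcal G\|_{L^1(I\times\T)}\lesssim N\delta.
\end{equation}
We use this to show that $W$ is almost orthogonal to the radiated wave.

\begin{lemma}\label{pair}
For $j=0,1,2$,
\[
\Big|\int_I\!\int_\T W\,\partial_x^{j+1}\Sigma\,dx\,dt\Big|+\Big|\int_I\!\int_\T W\,\partial_x^j\Psi\,dx\,dt\Big|\lesssim N^{j-1}\delta\log N.
\]
\end{lemma}

\begin{proof}
It suffices to bound $\iint W\bar h$ for $h=e^{\pm i\theta}h_\pm$, where $h_+=\partial_x^{j+1}V$ and $h_-=\overline{h_+}$. Take $\zeta\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on $[-\frac14,\frac14]$, and write $h=h_{\rm lo}+h_{\rm hi}$ with $h_{\rm lo}=\zeta(D/N)h$.

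By the formula for $\hat V$, the Fourier coefficients of $h_{\rm hi}$ have the form $N^{j-1}\varphi(k/N)$, with $\varphi$ in a bounded subset of the Schwartz class. Poisson's formula gives $|h_{\rm hi}|\lesssim N^j(1+N|x|)^{-2}$ on $[-\pi,\pi]$. So this part contributes $O(N^{j-1}\|w\|_*)=O(N^{j-1}\delta)$.

For the other part, set
\[
\psi=e^{\pm i\theta}\sum_k\frac{\zeta(k/N)\,\hat h_\pm(k)}{i(k^2\pm\nu^2)}e^{ikx}.
\]
The denominators have size $N^2$. By Lemmas \ref{profile} and \ref{mod}, both $\psi$ and $\psi_t-i\psi_{xx}-h_{\rm lo}$ are $O(N^{j-2}\log N)$ in $L^\infty$. By \eqref{Weq},
\[
\frac d{dt}\int_\T W\bar\psi=\int_\T\mathcal G\bar\psi+\int_\T W\,\overline{(\psi_t-i\psi_{xx})}.
\]
We integrate over $I$ and apply \eqref{L1}.
\end{proof}

\section{Momentum and energy laws}\label{S4}

\subsection{The recoil}
\begin{proposition}\label{force}
We have $P(t_1)-P(t_0)=-\Gamma n^{-1}(t_1-t_0)+o(n^{-1})$.
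\end{proposition}

\begin{proof}
The cubic Schr\"odinger equation conserves $P$, so \eqref{sys2} gives
\begin{equation}\label{Pdot}
\tfrac12\dot P=-\sin\theta\,\ip v{Q''}-\ip{\Sigma_{xx}}{\Im W}-\ip{z_{xx}}{\Im W}-\int_\T a_y^2\Im(\overline WW_x).
\end{equation}
The last term is $O(N\vr^2)$. The integral over $I$ of the second is $O(\delta\log N)$ by Lemma \ref{pair}. For the third, \eqref{zF} gives $z_{xx}=F-\hat F(0)-\partial_x^{-1}z_t$. Hence, by \eqref{Weq},
\[
-\ip{z_{xx}}{\Im W}=\frac d{dt}\ip{\partial_x^{-1}z}{\Im W}-\ip{z_x}{\Re W}-\ip{\partial_x^{-1}z}{\Im\mathcal G}+O(\vr^2).
\]
Since $\|\partial_x^{-1}z\|_\infty\lesssim\vr$, its integral is $O(N\delta\vr)$ by \eqref{L1}. In view of \eqref{numer}, these three terms contribute $o(n^{-1})$.

It remains to treat the first term in \eqref{Pdot}. Differentiating \eqref{Vdef} in $x$ and using Lemma \ref{mod}, we find
\[
\Psi_t+\Psi_{xxx}+\mu\Psi_x=\sin\theta\,Q''+O(N^{-1/3})\quad\text{in }L^2.
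\]
Testing the equation for $v$ against $\Psi$ therefore gives
\begin{align*}
\frac d{dt}\ip\Psi v={}&\sin\theta\,\ip v{Q''}-\ip\Psi{G_y^2v}+\ip\Psi{\cos\theta\,Q'-b\Sigma\Sigma_x}\\
&-\ip{\Psi_x}{\Re W}+b\ip{\Psi_x}{\Sigma z+\tfrac12z^2}+\dot y\ip\Psi{v_x}+O(N^{-1}).
\end{align*}
By Lemmas \ref{profile} and \ref{pair}, the integral of the second line is bounded by a constant times
\[
\delta\log N+\vr\log N+N\vr^2\log N+N\delta\vr+N^{-1}=o(n^{-1}).
\]
Since $\hat V$ is real, so is $\int V'Q'$, and $\ip\Psi{\cos\theta\,Q'}=\frac12\sin2\theta\int V'Q'$. The cubic term $\ip\Psi{\Sigma\Sigma_x}$ contains only the harmonics $e^{\pm i\theta}$ and $e^{\pm3i\theta}$. Thus the last term of the first line is a trigonometric polynomial in $\theta$ without constant term. Its coefficients depend only on $\nu$, and they and their derivatives are $O(N\log N)$. By \eqref{slow} and an integration by parts, its integral is $O(N^{-1}\log N)$.

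By \eqref{m1}, the values of $\ip\Psi v$ at $t_0$ and $t_1$ differ by $o(n^{-1})$, and we conclude that
\[
\int_I\sin\theta\,\ip v{Q''}\,dt=\frac\Gamma{2n}(t_1-t_0)+o(n^{-1}).\qedhere
\]
\end{proof}

\subsection{The energy of the remainder}
Let $\mathcal H_\nu(u)=\int_\T(|u_x|^2+\nu^2|u|^2-|u|^4)$, and define
\[
\mathcal F=\mathcal H_\nu(u)-\mathcal H_\nu(Q_\nu),\qquad
\mathcal K=\int_\T\Big(z_x^2+\nu^2z^2-b\Sigma z^2-\frac b3z^3\Big),\qquad
\mathcal E=\frac{\mathcal F+\mathcal K}{N^2}.
\]

\begin{lemma}\label{coer}
There are $c_1,C_1>0$, independent of $A$, such that
\[
c_1X^2-o(\vr^2)\le\mathcal E\le C_1X^2+o(\vr^2).
\]
\end{lemma}

\begin{proof}
Expanding gives $N^2\mathcal E=\ip{Lw}w+\ip{\Lambda^2z}z+o(N^2\vr^2)$, and the upper bound follows. Weinstein's theorem \cite{We}, after scaling, states that $\ip{Lh}h\ge c\,(\|h_x\|^2+\nu^2\|h\|^2)$ for all $h\in H^1(\R)$ orthogonal to $\phi$, $x\phi$, $i\partial_\nu\phi$ and $i\phi'$.

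Take fixed smooth functions with $\chi_1^2+\chi_2^2=1$ on $\T$, where $\chi_1=1$ near $0$ and $\chi_1=0$ near $\pi$. Then $\ip{Lw}w=\sum_j\ip{L\chi_jw}{\chi_jw}+O(\vr^2)$, and $L=\Lambda^2$ on the support of $\chi_2$. By \eqref{orth} and \eqref{m2}, $\chi_1w$ satisfies the four orthogonality conditions after we add multiples of $\partial_\nu\phi$ and $ix\phi$ with coefficients $O(\delta)$. This correction is $O(\delta N^{-1/2})=o(\vr)$ in $\|\cdot\|_N$, and the lower bound follows.
\end{proof}

\begin{proposition}\label{lyap}
Let $\mathcal O=\|a_yW\|^2+\|G_yz\|^2+N^{-2}(\|a_yW_x\|^2+\|g_yz_x\|^2)$. Then
\[
\mathcal E(t_1)-\mathcal E(t_0)=-2\int_I\mathcal O\,dt+o(\vr^2).
\]
\end{proposition}

\begin{proof}
The cubic Schr\"odinger equation conserves $\mathcal H_\nu$ for fixed $\nu$. From this and \eqref{zeq} we obtain
\begin{align*}
\tfrac12\dot{\mathcal F}&=\ip{\Lambda^2W-B}{\Sigma_x+z_x-a_y^2W}-\nu\dot\nu\|v\|^2,\\
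\tfrac12\dot{\mathcal K}&=\ip{\Lambda^2z-b\Sigma z-\tfrac b2z^2}{\Re W_x-G_y^2z+r}
-\frac b2\int_\T\big(\Sigma_t+(\nu^2+\mu-\dot y)\Sigma_x\big)z^2+\nu\dot\nu\|z\|^2.
\end{align*}
The terms $\ip{\Lambda^2W}{z_x}$ and $\ip{\Lambda^2z}{\Re W_x}$ cancel. Since $a$ and $g$ are smooth, integration by parts gives
\[
\ip{\Lambda^2W}{a_y^2W}+\ip{\Lambda^2z}{G_y^2z}=N^2\mathcal O+O(N\vr^2).
\]
We show that the integral over $I$ of each remaining term is $o(N^2\vr^2)$.

\smallskip\noindent\textbf{(a) Lower order terms.}
The terms containing $\dot\nu$, the term $\ip B{a_y^2W}$ and the pairing with $b\Sigma z+\frac b2z^2$ are $O(N\vr^2)$. Moreover, $\|\Sigma_t\|_\infty=o(N^2)$ and $\|\mathcal N\|\|z_x\|\lesssim N^{13/8}\vr^2$.

\smallskip\noindent\textbf{(b) Terms containing $\Sigma_x$.}
By \eqref{slow}, Lemma \ref{pair} and \eqref{L1}, the integral of $\ip{\Lambda^2W-B}{\Sigma_x}$ is $O(N\delta\log N)$, which is enough by \eqref{numer}. In the term with $\Sigma_xz^2$ we write $\nu^2+\mu-\dot y=\nu_0^2+O(1)$ and apply Lemma \ref{kdv}(iii).

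\smallskip\noindent\textbf{(c) The source $\ip{\Lambda^2z}r$.}
Proposition \ref{force} and \eqref{m3} give $|\dot y(t)-\dot y(t_0)|\lesssim N^{-11/8}$ on $I$. So, by \eqref{rdef},
\[
r=\sum_{|j|\le2}\partial_x(e^{ij\theta}h_j)+O(N^{-1})\quad\text{in }\|\cdot\|_N.
\]
Here each $h_j$ is a linear combination of $\dot y(t_0)V$, $V^2$, $|V|^2$, $\partial_x^{-1}G_y^2V$ and their conjugates. Lemma \ref{profile} gives $\|h_j\|_N+\|\partial_th_j\|_N\lesssim n^{-2}\log N=o(\vr)$, and Lemma \ref{kdv}(ii) applies.

\smallskip\noindent\textbf{(d) The interaction $\ip{B_1}{z_x}$ on the soliton.}
Write $z=z_{\rm lo}+z_{\rm hi}$, where $z_{\rm lo}$ contains the modes $|m|\le M:=N^{5/6}$. By Proposition \ref{kato} and Lemma \ref{kdv}(i),
\[
\int_I|\ip{B_1}{\partial_xz_{\rm lo}}|\,dt\lesssim N\|w\|_*\|\partial_xz_{\rm lo}\|_*\lesssim NM\delta\vr=o(N^2\vr^2).
\]
Put $Z=\partial_x^{-2}z_{\rm hi}$. By \eqref{zF}, $\partial_xz_{\rm hi}=\partial_x^{-1}F_{\rm hi}-Z_t$. Since $\|B_1\|\lesssim N^2\vr$, an integration by parts in time gives
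\[
\int_I\ip{B_1}{\partial_xz_{\rm hi}}\,dt=\int_I\ip{\partial_tB_1}Z\,dt+O(N^2\vr^2/M).
\]
We have $\|\mathcal G\|\lesssim N^2\vr$, so \eqref{Weq} shows that $|\ip{W_t}h|\lesssim N^2\vr\|h\|_N$ for all $h$. Also $|\dot\theta|\lesssim N^2$. Hence $|\ip{\partial_tB_1}Z|\lesssim N^3\vr\,\|k_NZ^\sharp\|_{L^2(-\pi,\pi)}$. Lemma \ref{kdv}(i) gives $\|Z^\sharp\|_*\lesssim M^{-2}\vr$. So the last integral is $O(N^{7/2}M^{-2}\vr^2)=O(N^{11/6}\vr^2)$.
\end{proof}

\section{Proofs of the main results}\label{S5}
The errors in Proposition \ref{lyap} could accumulate over $N^{5/6}$ intervals. The following observability property, proved in Appendix \ref{SB}, prevents this.

\begin{proposition}\label{observ}
Consider a sequence of admissible $N\to\infty$, of solutions, and of intervals $I$ of length $1$ on which \eqref{boot} holds. If $\int_I\mathcal O\,dt=o(\vr^2)$, then $\int_IX^2dt=o(\vr^2)$.
\end{proposition}

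\subsection{Proof of Theorem \ref{thm2}}
Take $A^2=4/c_1$. The number $s_*$ is bounded, because $|p_0|\le p_*$ and $\Gamma$ is bounded below. The conditions \eqref{boot} hold strictly at $t=0$. Let $[0,T_*]$ be the largest subinterval of $[0,s_*N^{5/6}]$ on which they hold. We improve each of them.

By \eqref{m1}, $|\nu-N|\lesssim N^{-1/2}$ on $[0,T_*]$. Summing Proposition \ref{force} over unit intervals gives
\[
P(t)=p_0N^{1/6}-\Gamma n^{-1}t+o(N^{1/6}).
\]
In particular $|P|\lesssim N^{1/6}\ll N\delta$. By \eqref{m3}, $\dot y=P/N+O(N^{-11/8})$. Integrating gives \eqref{parabola} on $[0,T_*]$, so $y$ stays in the interior of $J'$.

We claim that, for large $N$, $\mathcal E(j)\le\vr^2$ at every integer $j\in[0,T_*]$. This is true for $j=0$, since $X(0)\lesssim N^{-1}$. If the claim fails, there is a sequence of $N\to\infty$, of solutions and of intervals $I=[j,j+1]\subset[0,T_*]$ such that
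\[
\mathcal E(j)\le\vr^2<\mathcal E(j+1).
\]
Proposition \ref{lyap} gives $\int_I\mathcal O\,dt=o(\vr^2)$. By Proposition \ref{observ} and Lemma \ref{coer}, there is $t\in I$ with $\mathcal E(t)\le o(\vr^2)$. Proposition \ref{lyap} on $[t,j+1]$ then gives $\mathcal E(j+1)\le o(\vr^2)$, a contradiction.

The claim and Proposition \ref{lyap} imply $\mathcal E\le2\vr^2$ on $[0,T_*]$. By Lemma \ref{coer}, $X^2\le3\vr^2/c_1<A^2\vr^2$. All the conditions \eqref{boot} are now strict, so $T_*=s_*N^{5/6}$. Since $|\nu-N|\lesssim N^{-1/2}$, we have $\|Q_\nu-Q_N\|_N+\|V_\nu-V_N\|_N\lesssim N^{-1}$, and \eqref{close} follows. Finally, $E=2b^2\nu$ in the original variables, so \eqref{loss} follows from \eqref{m1}.\qed

\subsection{Proof of Theorem \ref{thm1}}
In any interval of length $2$, the values of $n$ excluded by admissibility have measure less than $1$. So for large $R$ there is an admissible $N$ with $\frac23R^2\le2b^2N\le\frac45R^2$. Fix $J$ of positive length, let $y_0$ be its midpoint, and take
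\[
u_0=b\,Q_N(\cdot-y_0),\qquad v_0=b\Re V_N(\cdot-y_0).
\]
Then $E(0)=2b^2N+o(1)$, $p_0=0$, and $s_*=(|J|/\Gamma)^{1/2}$ is bounded below. Integrating \eqref{loss} gives the first assertion. At $t=cR^{5/3}$ we have $E(t)\ge E(0)/4$, which together with \eqref{decay} gives the bound for $C_R$. By \eqref{energy}, the integral in \eqref{obs} is at most $\frac12CR^{-8/3}T$, which gives the bound for $C_{T,R}$.\qed

\section{Further comments and open issues}\label{S6}

\subsection{The control time}
The global controls in \cite{CP} first let the feedback act until the state is small. Under (H), Theorem \ref{thm1} shows that this stage lasts at least $cR^{5/3}$ for some data of size $R$. Uniform exponential decay would have given a time $O(\log R)$. This is a lower bound for that strategy only, and it says nothing about the minimal time for arbitrary controls.

\subsection{Upper bounds}
Theorem \ref{thm2} stops before the soliton reaches the support of $a$. To follow it further, one would have to let its frequency cross the resonances $\nu^2=k^3-\mu k$. Moreover, our construction has no counterpart for $\beta\ge0$.

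\medskip
\noindent\textbf{Question $\mathcal A$:} \textit{Under \textup{(H)}, does \eqref{obs} hold with $C_{T,R}=O(R^{14/3})$ as $R\to\infty$? Does every solution of size $R$ lose half of its energy in time $O(R^{5/3})$?}

\medskip
\noindent\textbf{Question $\mathcal B$:} \textit{For $\beta\ge0$, is the decay of \eqref{sys} uniform in $R$?}

\appendix
\section{Local smoothing near the soliton}\label{SA}
We begin with a form of the smoothing estimates of Kenig, Ponce and Vega \cite{KPV1,KPV2}.

\begin{lemma}\label{free}
Let $f_t-if_{xx}=\partial_xF_1+F_2+e^{i\lambda t}F_3$ on $I\times\R$, where $\lambda\in\R$, $|\lambda|\ge1$, and all functions are smooth and rapidly decreasing in $x$. Then
\[
\|f\|_*\lesssim\|f(t_0)\|_{H^{-1/2}}+\|F_1\|_{L^1_xL^2_t}+\|F_2\|_{L^1_xL^2_t}+|\lambda|^{-1/2}\big(\|F_3(t_0)\|_{L^1}+\|\partial_tF_3\|_{L^1(I\times\R)}\big).
\]
\end{lemma}

\begin{proof}
For the free evolution, use $\||D|^{1/2}e^{it\partial_x^2}h\|_{L^\infty_xL^2_t}\lesssim\|h\|_{L^2}$ from \cite{KPV1} at high frequencies and Bernstein's inequality at low frequencies.

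For the Duhamel term, let $t_0=0$, extend the sources by zero and take the Laplace transform at $1+i\tau$. Up to a constant, the resolvent has kernel $q^{-1}e^{-q|x|}$, where $q^2=\tau-i$ and $\Re q>0$. This kernel is $O(\langle\tau\rangle^{-1/2})$, and its $x$-derivative is $O(1)$. The bounds for $F_1$ and $F_2$ follow from Minkowski's inequality and Plancherel's theorem. The transform of the last source is at most $C\langle\tau-\lambda\rangle^{-1}(|F_3(0,x)|+\int_I|\partial_tF_3|\,dt)$. It remains to note that $\int\langle\tau\rangle^{-1}\langle\tau-\lambda\rangle^{-2}d\tau\lesssim|\lambda|^{-1}$.
\end{proof}

On the line, define the real-linear operators
\[
\mathcal Dh=\nu^{-2}\big(h''+2\nu\tanh(\nu x)h'+\nu^2h+2\phi^2\Re h\big),\qquad\mathcal A=(1+N^{-1}\partial_x)^{-1}\mathcal D.
\]
The inverse in $\mathcal A$ is convolution with $Ne^{-Nx}\mathbf 1_{x>0}$. In this appendix, $L$ is the operator on $\R$ with $\phi$ in place of $Q$.

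\begin{lemma}\label{darboux}
The operator $\mathcal A$ annihilates $\partial_\nu\phi$, $\phi'$, $i\phi$ and $ix\phi$. For $h\in C_c^\infty(\R)$, we have $\mathcal A(iLh)=i\Lambda^2\mathcal Ah$ and
\begin{equation}\label{Abound}
|\mathcal Ah|+|(\partial_\nu\mathcal A)h|\lesssim h^\sharp+k_N*h^\sharp,\qquad|[\partial_x,\mathcal A]h|\lesssim k_N*(k_Nh^\sharp).
\end{equation}
If $\ell(h)=|\ip h\phi|+N|\ip h{x\phi}|+N|\ip h{i\partial_\nu\phi}|+N^{-1}|\ip h{i\phi'}|$, then
\begin{equation}\label{Ainv}
h^\sharp\lesssim|\mathcal Ah|+k_N*|\mathcal Ah|+N^{-1}k_N\,\ell(h).
\end{equation}
\end{lemma}

\begin{proof}
The bounds \eqref{Abound} follow from $(1+N^{-1}\partial_x)^{-1}N^{-1}\partial_x=1-(1+N^{-1}\partial_x)^{-1}$ and from the decay of the derivatives of the coefficients of $\mathcal D$.

For the rest we rescale to $\nu=1$, so that $N^{-1}\partial_x$ becomes $\epsilon\partial_x$ with $\epsilon=\nu/N$ close to $1$. Put $S=\partial_x+\tanh x=\phi\,\partial_x\phi^{-1}$. Then $\mathcal Dh=D_1\Re h+iD_2\Im h$, where
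\[
D_1=S^2+2\phi^2=\phi(\partial_x^2+2\phi^2)\phi^{-1},\qquad D_2=S^2=\phi\,\partial_x^2\,\phi^{-1}.
\]
The kernel of $D_1$ is spanned by $\phi'=-\phi\tanh x$ and $\partial_\nu\phi=\phi\,(1-x\tanh x)$. The kernel of $D_2$ is spanned by $\phi$ and $x\phi$.

The intertwining relation amounts to
\[
D_1L_-=\Lambda^2D_2,\qquad D_2L_+=\Lambda^2D_1,
\]
which is a factored form of the identity in \cite{CGNT} and \cite[Lemma 2]{Ma}. The first relation follows from $L_-=S^*S$, $SS^*=\Lambda^2$ and $\Lambda^2S-S\Lambda^2=2\phi^2S^*$. For the second, a direct computation shows that the operators $S^2L_+-\Lambda^2S^2$ and $2\Lambda^2\circ\phi^2$ both equal $\phi^2(-2\partial_x^2+8\tanh x\,\partial_x-6+12\phi^2)$.

The Cauchy kernels of $D_1$ and $D_2$ are
\[
U_1(x,x')=\frac{\phi(x)}{\phi(x')}\big((x-x')\tanh x\tanh x'+\tanh x-\tanh x'\big),\qquad U_2(x,x')=\frac{\phi(x)}{\phi(x')}(x-x').
\]
For $x'$ between $0$ and $x$, they and their derivatives are $O(e^{-|x-x'|/2})$. Write $f=\mathcal Ah=f_1+if_2$, and define $\tilde h=\tilde h_1+i\tilde h_2$ by
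\[
\tilde h_j(x)=\int_0^x(U_j-\epsilon\,\partial_{x'}U_j)(x,x')\,f_j(x')\,dx'.
\]
An integration by parts shows that $\mathcal D\tilde h=(1+\epsilon\partial_x)f=\mathcal Dh$. Moreover, $|\tilde h|+|\tilde h'|\lesssim|f|+e^{-|\cdot|/2}*|f|$. Thus $h-\tilde h$ is a real linear combination of $\partial_\nu\phi,\phi',i\phi,ix\phi$. The pairings of these functions with $\phi,x\phi,i\partial_\nu\phi,i\phi'$ form an invertible diagonal matrix. So the coefficients are $O(\ell(h)+\int e^{-|x'|/4}|f|\,dx')$. Since $e^{-|x|/2}e^{-|x'|/4}\le e^{-|x-x'|/4}$, scaling back gives \eqref{Ainv}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{kato}]
Regard $w$ as a periodic function on $\R$. Since $y(t_0)\notin\overline\omega$, the set $\omega-y(t_0)$ lifts to an interval $(x_*-3d_0,x_*+3d_0)\subset(0,2\pi)$, where $d_0>0$ is fixed. Choose a smooth $\chi$, of fixed shape, that equals $1$ on $[x_*-2\pi,x_*]$ and is supported within distance $d_0$ of that interval. As $|\dot y|\lesssim\delta$, we have $a_y^2\ge\eta$ on the support of $\chi'$ for all $t\in I$.

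Put $f=e^{i\theta}\mathcal A(\chi w)$. By \eqref{orth} and \eqref{m2}, $\ell(\chi w)\lesssim\delta$. Since $\chi=1$ on a full period, \eqref{Ainv} gives
\begin{equation}\label{wf}
\|w^\sharp\|_*\lesssim\|f\|_*+\delta,\qquad\|w^\sharp\|_{L^2(I\times\T)}\lesssim\|f\|_*+\delta N^{-1/2}.
\end{equation}
By Lemma \ref{darboux}, the operator $\mathcal A$ removes both the potential and the term $\mathcal M$ from \eqref{weq}. We obtain
\[
f_t-if_{xx}=i\kappa f+e^{i\theta}\dot\nu\,(\partial_\nu\mathcal A)(\chi w)+e^{i\theta}\mathcal A\big(\partial_xH_1+H_2+\chi e^{-i\theta}\Sigma_x\big),
\]
where
\[
H_1=\chi(\dot yw+e^{-i\theta}z)-2i\chi'w,\qquad
H_2=\chi(i\mathcal N-i\kappa w-a_y^2w)-\chi'(\dot yw+e^{-i\theta}z)+i\chi''w.
\]

We apply Lemma \ref{free}, writing $\mathcal A\partial_xH_1=\partial_x\mathcal AH_1-[\partial_x,\mathcal A]H_1$. Note that $\mathcal N^\sharp\lesssim N^{-3/8}(1+k_N)w^\sharp$ on the support of $\chi$, and that $\|k_N\|_{L^1}\lesssim1$. By \eqref{Abound}, all sources except the one containing $\Sigma_x$ contribute at most a constant times
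\[
N^{-1/3}\|w^\sharp\|_*+\|(1+k_N)H_1^\sharp+H_2^\sharp\|_{L^1_xL^2_t}
\lesssim N^{-1/3}\|w^\sharp\|_*+\|z^\sharp\|_*+\|a_yw^\sharp\|_{L^2(I\times\T)}.
\]

Since $e^{-i\theta}\Sigma_x=\frac12(V'+e^{-2i\theta}\overline{V'})$ and $\mathcal A$ is real-linear, the remaining source has the form $\sum e^{ij\theta}h_j$ with $j\in\{-1,1,3\}$. Each $h_j$ depends on $t$ only through $\nu$, and
\[
\|h_j\|_{L^1}+\|\partial_\nu h_j\|_{L^1}\lesssim\|V'\|_N+\|\partial_\nu V'\|_N\lesssim1.
\]
By \eqref{slow}, Lemma \ref{free} with $\lambda=j\nu_0^2$ bounds its contribution by $CN^{-1}$.

Using \eqref{wf} to absorb the term $N^{-1/3}\|w^\sharp\|_*$, we arrive at
\begin{equation}\label{fbound}
\|f\|_*\lesssim\|f(t_0)\|_{H^{-1/2}}+\|z^\sharp\|_*+\|a_yw^\sharp\|_{L^2(I\times\T)}+N^{-1}.
\end{equation}
The right side is $O(\vr)$ by \eqref{boot}, \eqref{Abound} and Lemma \ref{kdv}(i). The proposition follows from \eqref{wf}.
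\end{proof}

\section{Unique continuation and observability of the remainder}\label{SB}
We use Holmgren's theorem in the following form \cite[Theorem 8.6.8]{Ho}. Let $\Omega_1\subset\Omega_2$ be open convex sets, and let $\mathcal P$ be a differential operator with constant coefficients. Suppose that every characteristic hyperplane of $\mathcal P$ that meets $\Omega_2$ also meets $\Omega_1$. Then every distribution solution of $\mathcal Ph=0$ in $\Omega_2$ that vanishes in $\Omega_1$ vanishes in $\Omega_2$.

\begin{proof}[Proof of Proposition \ref{observ}]
We translate time so that $I=[0,1]$. It suffices to show that every subsequence has a further subsequence along which the conclusion holds. Since $|\dot y|\lesssim\delta$, we may assume that $y\to y_\infty\in J'$ uniformly on $I$.

\smallskip\noindent\textbf{(a) The weak limit vanishes.}
The functions $(W,z)/\vr$ are bounded in $L^\infty(I;L^2)$. We have $\|\Sigma\|_{H^{-1}}\lesssim n^{-2}=o(\vr)$. On compact subsets of $(0,2\pi)$, the terms of \eqref{Weq} that contain $Q$ are exponentially small. By \eqref{Weq} and \eqref{zF}, the pairings of $(W,z)/\vr$ with a function in $C_c^\infty(0,2\pi)$ are therefore uniformly Lipschitz in $t$. Such functions are dense in $L^2$. So, along a subsequence, $(W,z)/\vr$ converges weakly in $L^2$, uniformly in $t\in I$, to a limit $(W_\infty,z_\infty)$.

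The damping terms tend to zero by hypothesis. Hence, in $\Omega_2=(0,1)\times(0,2\pi)$,
\[
\partial_tW_\infty=i\partial_x^2W_\infty+\partial_xz_\infty,\qquad(\partial_t+\partial_x^3+\mu\partial_x)z_\infty=\Re\partial_xW_\infty.
\]
The hypothesis also gives $W_\infty=0$ and $\partial_xz_\infty=0$ in $\Omega_1=(0,1)\times(\omega-y_\infty)$. Each of $\Re W_\infty$, $\Im W_\infty$ and $\partial_xz_\infty$ is annihilated by the determinant of this real $3\times3$ system, namely
\[
\mathcal P=(\partial_t+\partial_x^3+\mu\partial_x)(\partial_t^2+\partial_x^4)-\partial_t\partial_x^2.
\]
Its principal part is $\partial_x^7$, so its characteristic lines are the lines $t=\text{const}$. Holmgren's theorem gives $W_\infty=0$ and $\partial_xz_\infty=0$ in $\Omega_2$. Since $z_\infty$ has mean zero, it vanishes too. By weak continuity, both limits vanish at every $t\in I$, including the endpoints.

\smallskip\noindent\textbf{(b) Strong convergence of the long wave.}
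By (a) and \eqref{zF}, $\alpha_m/\vr\to0$ for each fixed $m$. Thus the sequences $(\alpha_m/\vr)$ and $(m\alpha_m/(N\vr))$ tend weakly to zero in $\ell^2$. The kernel in Lemma \ref{kdv}(i) is square summable, so
\[
\int_I\big(z^2+N^{-2}z_x^2\big)(t,x)\,dt
\]
is independent of $x$ up to a uniform error $o(\vr^2)$. On the other hand, $g_yz=G_yz+g_y\int_\T g_yz$. By the hypothesis and (a), the average of the displayed quantity over a fixed compact subinterval of $\omega-y_\infty$ is $o(\vr^2)$. Therefore $\|z^\sharp\|_*=o(\vr)$.

\smallskip\noindent\textbf{(c) Strong convergence of the short wave.}
Let $f$ and $\chi$ be as in Appendix \ref{SA}. For $\varphi\in C_c^\infty(\R)$, moving the derivatives in $\mathcal A$ onto $\varphi$ gives $\int(f-\chi W)\varphi\,dx=O(N^{-1/2}\vr)$. By (a), $f(0)/\vr$ tends weakly to zero in $L^2(\R)$. By \eqref{Abound}, it tends strongly to zero in $L^2$ outside $[-2\pi,2\pi]$. Rellich's theorem gives $\|f(0)\|_{H^{-1/2}}=o(\vr)$.

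By (b) and the hypothesis, every term on the right side of \eqref{fbound} is now $o(\vr)$. The second inequality in \eqref{wf} gives $\|w^\sharp\|_{L^2(I\times\T)}=o(\vr)$. Together with (b), this proves that $\int_IX^2dt=o(\vr^2)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AK} N. Akhmediev and M. Karlsson, \emph{Cherenkov radiation emitted by solitons in optical fibers}, Phys. Rev. A 51 (1995), 2602--2607.
\bibitem{ACMS} F. D. Araruna, E. Cerpa, A. Mercado and M. C. Santos, \emph{Internal null controllability of a linear Schr\"odinger--KdV system on a bounded interval}, J. Differential Equations 260 (2016), 653--687.
\bibitem{CP} R. de A. Capistrano-Filho and A. B. Pampu, \emph{Control results for a model of resonant interaction between short and long capillary-gravity waves}, arXiv:2104.12489.
\bibitem{CGNT} S.-M. Chang, S. Gustafson, K. Nakanishi and T.-P. Tsai, \emph{Spectra of linearized operators for NLS solitary waves}, SIAM J. Math. Anal. 39 (2007/08), 1070--1111.
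\bibitem{DGL} B. Dehman, P. G\'erard and G. Lebeau, \emph{Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface}, Math. Z. 254 (2006), 729--749.
\bibitem{FGJS} J. Fr\"ohlich, S. Gustafson, B. L. G. Jonsson and I. M. Sigal, \emph{Solitary wave dynamics in an external potential}, Comm. Math. Phys. 250 (2004), 613--642.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
\bibitem{KPV1} C. E. Kenig, G. Ponce and L. Vega, \emph{Oscillatory integrals and regularity of dispersive equations}, Indiana Univ. Math. J. 40 (1991), 33--69.
\bibitem{KPV2} C. E. Kenig, G. Ponce and L. Vega, \emph{Small solutions to nonlinear Schr\"odinger equations}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 10 (1993), 255--288.
\bibitem{La} C. Laurent, \emph{Global controllability and stabilization for the nonlinear Schr\"odinger equation on an interval}, ESAIM Control Optim. Calc. Var. 16 (2010), 356--379.
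\bibitem{LRZ} C. Laurent, L. Rosier and B.-Y. Zhang, \emph{Control and stabilization of the Korteweg--de Vries equation on a periodic domain}, Comm. Partial Differential Equations 35 (2010), 707--744.
\bibitem{LM} K. Le Balc'h and J. Martin, \emph{Global stabilization of the cubic defocusing nonlinear Schr\"odinger equation on the torus}, arXiv:2310.10805.
\bibitem{Ma} Y. Martel, \emph{Asymptotic stability of solitary waves for the 1D cubic-quintic Schr\"odinger equation with no internal mode}, arXiv:2110.01492.
\bibitem{Og} H. Oguz, \emph{Bogoliubov--de Gennes spectrum, steady Cherenkov emission and recoil of solitons with third-order dispersion}, arXiv:2610.09814.
\bibitem{RZ1} D. L. Russell and B.-Y. Zhang, \emph{Controllability and stabilizability of the third-order linear dispersion equation on a periodic domain}, SIAM J. Control Optim. 31 (1993), 659--676.
\bibitem{RZ2} D. L. Russell and B.-Y. Zhang, \emph{Exact controllability and stabilizability of the Korteweg--de Vries equation}, Trans. Amer. Math. Soc. 348 (1996), 3643--3672.
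\bibitem{We} M. I. Weinstein, \emph{Modulational stability of ground states of nonlinear Schr\"odinger equations}, SIAM J. Math. Anal. 16 (1985), 472--491.
\end{thebibliography}

\end{document}
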